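# Straight-Through Autoencoders with Linear Decoders Lose Half of Their Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoencoders with Bernoulli latent bits are commonly trained with the straight-through (ST) estimator, whose bias at initialization shrinks as bits are added. We ask how many of these bits the trained model can use. For a linear decoder and an unrestricted encoder, the answer is about half. On bounded data with a bounded density in fixed dimension $d$, every stationary point of ST with $n$ bits has squared error $\Omega(2^{-n/d}/n)$, although $O(2^{-2n/d})$ is achievable. This is sharp: for a uniform scalar, the best stationary point has error $(1+o(1))2^{-n}/n$, against the optimum $4^{-n}/3$. We also bound the error along trajectories that do not converge, show that any positive KL weight leaves only $O(d\log n)$ usable bits, and show that with $n\le d$ bits on Gaussian data, simply taking signs beats every full-rank stationary point.

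## 1 Introduction

Binary codes are cheap to store and to compare, which makes autoencoders with Bernoulli latents attractive for hashing and compression [2,4]. Their encoder is usually trained by the straight-through rule: sample the bits on the forward pass and differentiate their means on the backward pass [2,3].

Shekhovtsov and Yanush [1] derived this rule by linearizing the effect of a bit flip. They showed that its bias decreases with the number of bits, at least at initialization, and that for a squared loss it can be removed by passing to a multilinear form of the loss. In their experiments the ST direction becomes more accurate with more bits. Yet ST also accumulates an error that an unbiased estimator quickly repairs, and they explain this with a schematic picture.

These results concern single gradient estimates. They leave open what the bias costs at the end of training, and whether adding bits pays that cost off.

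The aim of this work is to measure the cost in bits. We identify the points where ST training can stop and bound their distortion. The bounds hold at every such point, so they do not depend on the initialization or the noise distribution. With a linear decoder, the ratio between the best distortion at which ST can stop and the optimal distortion grows exponentially with the number of bits. Related work is discussed in Appendix A, and the proofs are in Appendices B–D.

## 2 Derivation and Analysis

**Notation.** The data $y\in\mathbb R^d$ have a finite covariance $\succeq\sigma^2I$, where $\sigma>0$. The encoder draws $x_i=\operatorname{sign}(a_i(y)-z_i)$ for $i=1,\dots,n$, with independent noises $z_i$ of cdf $F$. We describe it by the means $\mu_i(y)=2F(a_i(y))-1$ and allow any measurable $\mu:\mathbb R^d\to[-1,1]^n$. The decoder is $\hat y=b+Wx$, with columns $W_i$. Put

$$r(y)=y-b-W\mu(y),\qquad g_i(y)=\langle W_i,r(y)\rangle,\qquad v_i=\mathbb E[1-\mu_i^2].$$

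The bits are independent given $y$, so the distortion splits as

$$D=\mathbb E\|y-\hat y\|^2=\mathbb E\|r\|^2+N,\qquad N=\sum_i v_i\|W_i\|^2 .$$

**Derivation.** Take the loss $\mathcal L(x)=\frac12\|y-b-Wx\|^2$. ST uses $\partial\mathcal L/\partial x_i$ as the derivative in $\mu_i(y)$, so its mean descent signal is $g_i(y)$. The decoder receives its exact gradient, which gives the flow

$$\dot b=\mathbb E[r],\qquad \dot W_i=\mathbb E[(y-\hat y)x_i]=\mathbb E[r\mu_i]-v_iW_i. \tag{1}$$

**Definition.** The triple $(\mu,W,b)$ is *ST-stationary* if for all $i$

$$\mu_i\,g_i=|g_i|\quad\text{for almost every }y, \tag{2}$$

$$\mathbb E[r]=0,\qquad \mathbb E[r\mu_i]=v_iW_i. \tag{3}$$

Condition (2) says that the signal of a bit either vanishes or pushes it against its bound. It is the optimality condition for minimizing $\|y-b-W\mu\|$ over the cube. Hence $r=y-\Pi_Z(y)$, where $\Pi_Z$ is the projection onto the zonotope $Z=b+W[-1,1]^n$.

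These conditions hold at the limit of any convergent run. Applied to per-input parameters, the methods of [1] have mean flows $\dot\mu_i=k(\mu_i)g_i$. The factor $k$ is proportional to $(F')^2$ for ST on logits and to $F'$ for mirror descent, and it is constant for projected descent. Suppose that $k$ is continuous and positive on $(-1,1)$, the decoder converges, and $\mu$ converges pointwise. If $g_i(y)$ has a positive limit, then $\mu_i(y)$ eventually increases and cannot stop below $1$. The negative case is symmetric, which gives (2). The velocities in (1) converge, so their limits vanish, which gives (3).

### 2.1 Analysis

Let $\Delta_n=\inf_{|\mathcal C|\le2^n}\mathbb E\operatorname{dist}(y,\mathcal C)$ be the smallest mean *unsquared* error of any $n$-bit codebook $\mathcal C$. If $y$ has density at most $f$ and $\omega_d$ is the volume of the unit ball, then $\mathbb P(\operatorname{dist}(y,\mathcal C)\le t)\le2^nf\omega_dt^d$. Integrating gives

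$$\Delta_n\ge\tfrac d{d+1}(f\omega_d)^{-1/d}\,2^{-n/d}. \tag{4}$$

**I) How good can a stationary point be?**

**Proposition 1.** *Every ST-stationary point satisfies*
$$D\ge\frac{\sigma\,\Delta_n}{2(n+1)}.$$

The left side is a squared error and the right side contains an unsquared one. For bounded data, a grid with $\lfloor n/d\rfloor$ binary digits per coordinate has a linear decoder and distortion $O(2^{-2n/d})$. By (4), *in fixed dimension ST with $n$ bits does no better than a grid with $n/2+O(\log n)$ bits.*

The mechanism is as follows. The ST encoder tries to reproduce $y$ in the mean. To move by $\varepsilon$ from a codeword, it flips a bit of size $w$ with probability about $\varepsilon/w$, at a cost of about $\varepsilon w$ instead of $\varepsilon^2$. This would be harmless if only the smallest bits were used. But the noise of each bit shrinks its decoder column, and (3) balances this shrinkage against the same residual $r$ for all bits. So the large bits must be noisy too.

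**II) Can training do better by never converging?** We measure the violation of (2) by $G=\mathbb E\sum_i(|g_i|-\mu_ig_i)\ge0$. The projected ST flow with relative learning rate $\kappa>0$ is

$$\dot\mu(y)=\kappa\,\tilde g(y),\qquad \tilde g_i=\begin{cases}0&\text{if }\mu_i=\operatorname{sign}g_i,\\ g_i&\text{otherwise.}\end{cases} \tag{5}$$

Solutions are taken to be jointly measurable and absolutely continuous in time. A bar denotes the time average over $[0,T]$.

**Proposition 2.** *Let the decoder follow (1) and stay bounded, and put $B=\sigma\Delta_n/(n+1)$.*

*(a) For an arbitrary measurable evolution of the encoder, $\liminf_{T\to\infty}(2\overline D+\overline G)\ge B$.*

*(b) Under (5) with $\kappa\ge48n^2/\sigma^2$, we have $\liminf_{T\to\infty}\overline D\ge B/4$.*

*(c) Under (5) with any $\kappa>0$, the number $\delta=\limsup_{t\to\infty}D$ satisfies $2\delta+2\sqrt n\,\kappa^{-1/4}\delta^{3/4}\ge B$.*

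Part (a) applies to any encoder network and optimizer: at low distortion, the ST signal cannot die out. Under (b), half of the bits are lost *even if training starts at the optimum*. Under (c), at least a third are lost for every fixed $\kappa$, since (4) gives $\delta\ge2^{-4n/(3d)}/\mathrm{poly}(n)$.

**III) Is the squared loss essential?** Let $\mathcal L(x)=\ell(b+Wx;y)$, where $\ell(\cdot\,;y)$ is $m$-strongly convex, has an $M$-Lipschitz gradient, and is minimized at $y$. Put $\lambda(y)=-\mathbb E[\nabla\ell(\hat y;y)\mid y]$. Stationarity now means (2) with $g_i=\langle W_i,\lambda\rangle$, together with a vanishing decoder gradient.

**Proposition 3.** *At every such point, $D=\mathbb E\|y-\hat y\|^2$ satisfies*
$$D\ge(\sigma-\sqrt D)\,\frac{m^2}{M^2}\,\frac{\Delta_n}{2n+1}.$$

Some condition on the decoder is needed. If its derivative vanishes at all binary points, then ST leaves every encoder unchanged.

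**IV) What recovers the lost bits?** The multilinear loss of [1] is $\mathcal L(x)-\frac12\sum_i(x_i^2-1)\|W_i\|^2$. It changes the signal from $g_i$ to $g_i+\|W_i\|^2\mu_i$, which is the exact negative gradient, so every minimizer of $D$ becomes stationary. Proposition 1 shows that *this one term is worth half of the code length.*

## 3 A Prior Makes It Worse

A variational autoencoder adds $\beta$ times the KL divergence from the encoder to a product prior, and this term is differentiated analytically [1]. Let the prior have means $\tanh c_i$, fixed or learned.

Here we allow any differentiable loss $\ell(b+Wx;y)$ with $W\in\mathbb R^{K\times n}$ and $K\le n$. Thus $\ell$ may contain a deep decoder whose first layer has width $K$. The KL term repels $\mu_i$ from $\pm1$, and with $\lambda$ as in III the encoder is stationary when

$$\beta\,(\operatorname{artanh}\mu_i(y)-c_i)=\langle W_i,\lambda(y)\rangle. \tag{6}$$

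**Proposition 4.** *For every $\beta>0$, an encoder satisfying (6) has mutual information $I(x;y)\le K\log_2(en/K)$ bits.*

For example, let $y$ be uniform on $[-1,1]^d$, let $n=dR$ with an integer $R\ge2$, and use the linear decoder. The Shannon lower bound $D\ge\frac{2d}{\pi e}2^{-2I/d}$ [13] gives

$$D\ge\frac{2d}{\pi e^3R^2}\qquad\text{for every }\beta>0 .$$

In comparison, the grid code with the uniform prior has objective $\frac d6 4^{-R}+\beta n\ln2$. For $\beta\le4^{-R}$, any point at least as good has $D=O(dR\,4^{-R})$ and therefore carries $n-O(d\log R)$ bits. *An arbitrarily weak prior reduces the rate available to ST from linear to logarithmic in $n$.*

## 4 Two Solvable Sources

We return to the squared loss without a prior.

**Uniform Data.** Proposition 1 has the right order, and in one dimension we can find the constant.

**Proposition 5.** *Let $y$ be uniform on $[-1,1]$. The infimum of $D$ over ST-stationary points is $(1+o(1))\,2^{-n}/n$. For $y$ uniform on $[-1,1]^d$ and $n=dR$ with integer $R$, there is an ST-stationary point with $D\le d/(R(2^R-1))$.*

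In the scalar construction, the decoder weights are within $O(2^{-n/2})$ of those of the optimal quantizer, and the most probable code is the nearest codeword. Nevertheless the loss is about $3\cdot2^n/n$ times the optimum $4^{-n}/3$. This is an exact instance of the picture proposed in [1, Sec. 4]: ST can rest close to the optimal parameters at a much larger loss.

**Gaussian Data.** In the uniform example, much of the loss is sampling noise that can be switched off at test time. For Gaussian data the decoder itself is damaged. We also obtain a gap for $n\le d$, where Proposition 1 says little.

**Proposition 6.** *Let $y\sim\mathcal N(0,I_d)$ and let $(\mu,W,b)$ be ST-stationary with distortion $D$.*

*(a) Every encoder, deterministic or not, used with the decoder $(W,b)$ has distortion at least $D/\big(4(d+\ln(1/D))\big)$. For fixed $d$ this is $\Omega(2^{-n/d}/n^2)$.*

*(b) If the columns of $W$ are linearly independent, then*
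$$d-D=\sum_i\mathbb P(|\mu_i|<1),\qquad \mathbb P(|\mu_i|<1)<0.59\quad\text{for every }i.$$

Thus the explained variance equals the expected number of undecided bits. Taking the signs of $n$ coordinates explains $2n/\pi\approx0.637n$, which beats every full-rank stationary point by an amount linear in $n$.

The constant $0.59$ cannot be lowered much. Let $w\approx0.732$ solve $w^2=\mathbb P(|y_1|<w)$. Then $b=0$, $W_i=we_i$ and $\mu_i=\operatorname{clip}(y_i/w,-1,1)$ satisfy (2) and (3), and they explain $w^2n\approx0.536n$.

## 5 Conclusion

A small bias in each ST step does not imply a small bias in the trained autoencoder. With a linear decoder, ST loses half of the bits, and with a KL term it loses all but logarithmically many. The multilinear correction of [1] removes the obstruction.

Our results concern mean dynamics and, apart from Proposition 2(a), an unrestricted encoder. Proposition 1 is informative when $n/d$ is large compared with $\log d$. The wide nonlinear decoders used in the experiments of [1] are not covered. We have not determined whether Proposition 2(b) holds for all $\kappa$, or the best constant in Proposition 6(b).

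# Appendix

## A Related Work

**ST Analysis.** The derivation of ST by linearization appears in [6,1]. The bias for a squared loss and its correction are from [1]. Dai et al. [4] train a linear Gaussian decoder with the same estimator and bound a first-order optimality measure, but not the resulting distortion. The analyses in [7,8] concern deterministic ST in supervised models.

**Limits of Autoencoders.** The closest work is by Shevchenko et al. [5]. For white Gaussian data, $n\le d$ and encoders $\operatorname{sign}(Uy)$, they show that the optimal distortion is $d-2n/\pi$ and that gradient methods on the exact risk attain it. Proposition 6(b) shows that stochastic ST misses this value even with an unrestricted encoder. Zhao et al. [9] study dimensional collapse in VQ-VAEs through a linear model with an ST quantizer. Bhadane et al. [10] trace a high-rate gap of neural compressors to their difficulty in learning discontinuous maps. In our setting the optimal code is representable and the estimator rules it out. We know of no earlier distortion lower bound of this kind for stationary points of ST.

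**Borrowed Tools.** Counting hyperplane cells to obtain an inverse-square distortion bound is classical in frame quantization [11]. Gaussian integration by parts for convex projections is used as in [12].

## B Stationary Points and Trajectories

Write

$$\rho=\mathbb E\|r\|,\qquad S=\sum_iv_i\|W_i\|,\qquad h(u)=\sum_i|\langle W_i,u\rangle| .$$

**Lemma 1.** *For any $(\mu,W,b)$, stationary or not:*

*(i) $\Delta_n\le\rho+S$.*

*(ii) $h(u)\ge(\sigma-\sqrt D)\|u\|$ for all $u$, and $\mathbb Eh(r)\ge\sigma\rho-D$.*

*Proof.* (i) The reconstruction $\hat y$ takes at most $2^n$ values, and $\mathbb E[\,|x_i-\mu_i|\mid y]=1-\mu_i^2$. Therefore

$$\Delta_n\le\mathbb E\|y-\hat y\|\le\rho+\sum_i\|W_i\|\,\mathbb E|x_i-\mu_i|=\rho+S.$$

(ii) For a unit vector $u$,

$$\sigma\le\|\langle u,y-b\rangle\|_{L^2}\le\|\langle u,y-\hat y\rangle\|_{L^2}+\|\langle u,Wx\rangle\|_{L^2}\le\sqrt D+h(u).$$

Apply this with $u=r/\|r\|$ and use $\rho\le\sqrt D$. ∎

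### B.1 Proof of Proposition 1

By (3), $v_i\|W_i\|\le\rho$ for every $i$, so Lemma 1(i) gives $\Delta_n\le(n+1)\rho$. Take the scalar product of (3) with $W_i$ and use (2). This gives $\mathbb E|g_i|=v_i\|W_i\|^2$, and summing over $i$ gives

$$\mathbb Eh(r)=N\le D. \tag{7}$$

Lemma 1(ii) now yields $\sigma\rho\le2D$, which proves the claim. ∎

### B.2 Proof of Proposition 2

All $o(1)$ terms refer to $T\to\infty$. Since the decoder is bounded, so are $\rho$, $S$ and $D$.

**(a)** By (1), $\frac d{dt}\|W_i\|\le\rho-v_i\|W_i\|$ for almost every $t$. Hence $\overline S\le n\overline\rho+o(1)$, and Lemma 1(i) gives

$$\Delta_n\le(n+1)\overline\rho+o(1). \tag{8}$$

Next, $\frac d{dt}\frac12\|W\|_F^2=\mathbb Eh(r)-G-N$, and the left side has average $o(1)$. With Lemma 1(ii) and $N\le D$,

$$\sigma\overline\rho\le2\overline D+\overline G+o(1). \tag{9}$$

Combining (8) and (9) proves (a).

**(b)** Let $\Gamma(y)=\sum_i(|g_i|-\mu_ig_i)$, so that $G=\mathbb E\Gamma$. The $i$th term is at most $2|\tilde g_i|$, so

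$$\Gamma\le2\sqrt n\,\|\tilde g\|. \tag{10}$$

We have $\dot r=-\dot b-\dot W\mu-\kappa W\tilde g$ and $\langle r,W\tilde g\rangle=\|\tilde g\|^2$. By (1), $\|\dot b+\dot W\mu\|\le(n+1)\rho+S$. With the convention $0/0=0$, for almost every $t$,

$$\frac d{dt}\|r\|\le-\frac{\kappa\,\Gamma^2}{4n\|r\|}+(n+1)\rho+S.$$

Averaging over time and $y$ gives

$$\overline{\mathbb E[\Gamma^2/\|r\|]}\le\frac{4n(2n+1)}\kappa\,\overline\rho+o(1)\le\frac{\sigma^2}4\,\overline\rho+o(1).$$

By Cauchy–Schwarz, $\overline G\le\sigma\overline\rho/2+o(1)$. Then (9) gives $\sigma\overline\rho\le4\overline D+o(1)$, and (8) finishes the proof.

**(c)** It suffices to prove the inequality for every $\delta>\limsup D$. Shift time so that $D\le\delta$ throughout. Put $q_i=\frac12\|W_i\|^2$ and $N_i=v_i\|W_i\|^2$. From (1) and (5),

$$\frac d{dt}\tfrac12\mathbb E\|r\|^2=-\kappa\,\mathbb E\|\tilde g\|^2-\|\dot b\|^2-\sum_i\big(\|\dot W_i\|^2+v_i\dot q_i\big). \tag{11}$$

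Since $\mu_i\tilde g_i\le\mu_ig_i$ and $\mathbb E[\mu_ig_i]=\dot q_i+N_i$, we also have

$$\dot v_i=-2\kappa\,\mathbb E[\mu_i\tilde g_i]\ge-2\kappa(\dot q_i+N_i). \tag{12}$$

Fix $\theta>0$ and let $\psi_i=(\theta-q_i)_+$. For almost every $t$,

$$-v_i\dot q_i=v_i\dot\psi_i-v_i\dot q_i\,\mathbf 1_{q_i\ge\theta}.$$

For the first term, (12) and $\psi_i\dot q_i=-\psi_i\dot\psi_i$ give

$$v_i\dot\psi_i=\tfrac d{dt}(v_i\psi_i)-\psi_i\dot v_i\le\tfrac d{dt}\big(v_i\psi_i-\kappa\psi_i^2\big)+2\kappa\theta N_i.$$

For the second term, when $q_i\ge\theta$,

$$|v_i\dot q_i|\le\|\dot W_i\|^2+\tfrac14v_i^2\|W_i\|^2\le\|\dot W_i\|^2+\frac{N_i^2}{8\theta}.$$

Substitute both bounds in (11) and average. Derivatives of bounded quantities contribute $o(1)$, and $\sum_iN_i\le\delta$. Hence

$$\kappa\,\overline{\mathbb E\|\tilde g\|^2}\le2\kappa\theta\delta+\frac{\delta^2}{8\theta}+o(1).$$

The choice $\theta=\frac14\sqrt{\delta/\kappa}$ makes the right side $\sqrt\kappa\,\delta^{3/2}+o(1)$. By (10), $\overline G\le2\sqrt n\,\kappa^{-1/4}\delta^{3/4}+o(1)$. Now apply (a). ∎

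### B.3 Proof of Proposition 3

Let $\gamma=\mathbb E\|\lambda\|$, and let $\hat y^\pm$ be the reconstruction with $x_i$ set to $\pm1$. The decoder condition gives $\mathbb E[\langle W_i,\nabla\ell(\hat y;y)\rangle x_i]=0$. Split $x_i=\mu_i+(x_i-\mu_i)$, and use (2) for the first part. For the second part, condition on $y$ and the other bits. This gives

$$\mathbb E|\langle W_i,\lambda\rangle|=\mathbb E\Big[(1-\mu_i^2)\,\tfrac12\big\langle W_i,\nabla\ell(\hat y^+;y)-\nabla\ell(\hat y^-;y)\big\rangle\Big].$$

Since $\hat y^+-\hat y^-=2W_i$, the right side lies between $mv_i\|W_i\|^2$ and $Mv_i\|W_i\|^2$. Therefore $mS\le n\gamma$ and $\mathbb Eh(\lambda)\le MD$.

By strong convexity and the Lipschitz bound,

$$m\|r\|\le\|\nabla\ell(b+W\mu;y)\|\le\|\lambda\|+M\,\mathbb E[\|W(x-\mu)\|\mid y].$$

Thus $m\rho\le\gamma+MS$, and Lemma 1(i) gives $\Delta_n\le(2n+1)M\gamma/m^2$. Lemma 1(ii) gives $(\sigma-\sqrt D)\gamma\le MD$. These two bounds imply the claim when $D<\sigma^2$, and otherwise it is trivial. ∎

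## C Variational Autoencoders

*Proof of Proposition 4.* The law of $x$ given $y$ depends only on $\mu$. By (6), we may therefore sample it as

$$x_i=\operatorname{sign}\big(c_i+\langle W_i,\lambda(y)\rangle/\beta-z_i\big),$$

where the $z_i$ have cdf $(1+\tanh z)/2$ and are independent of each other and of $y$. Almost surely no argument is zero.

Given $z$, the code is determined by the cell containing $\lambda(y)$ in an arrangement of at most $n$ affine hyperplanes in $\mathbb R^K$. Such an arrangement has at most $\sum_{k\le K}\binom nk\le(en/K)^K$ cells. Since $z$ is independent of $y$,

$$I(x;y)\le I(x,z;y)=I(x;y\mid z)\le H(x\mid z)\le K\log_2(en/K).\qquad∎$$

## D Details for the Two Sources

### D.1 Proof of Proposition 5

**Lower Bound.** Put $\varepsilon=2^{-n}$ and $w_i=|W_i|$. We may assume $D\le2\varepsilon/n$. Then $\mathbb E\operatorname{dist}(y,Z)^2\to0$. As $Z$ is an interval, $\mathbb P(y\notin Z)=o(1)$ and $\sum_iw_i\ge1-o(1)$. Equation (7) reads $\rho\sum_iw_i\le D$, so $\rho\le(1+o(1))D$. It remains to show that $n\rho\ge(1-o(1))\varepsilon$.

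Let $t_i=w_i(1-|\mu_i|)$ and $\tau=\sum_it_i$. For $w_i>0$,

$$t_i\le t_i(2-t_i/w_i)=w_i(1-\mu_i^2).$$

By (3), the last expression has mean at most $\rho$. Hence $\mathbb Et_i\le\rho$, and $\mathbb E\tau\le3\varepsilon$ for large $n$.

For $y\in Z$ we have $y=b+W\mu$, so $y$ is within $\tau$ of the codeword $b+W\operatorname{sign}\mu$. Consequently $\mathbb P(\tau\le t)\le2^nt+o(1)$ uniformly in $t\ge0$, and

$$\mathbb E\min(\tau,\varepsilon)\ge(\tfrac12-o(1))\,\varepsilon. \tag{13}$$

Call a bit *small* if $w_i\le n\varepsilon$, and let $j$ be the number of small bits. Every codeword is within $n^2\varepsilon$ of one of $2^{n-j}$ points. Markov's inequality gives $\mathbb P(\tau\le12\varepsilon)\ge3/4$. Therefore $3/4-o(1)\le2^{-j}(n^2+12)$, and so $j=O(\log n)$.

The function $t(2-t/w_i)$ increases on $[0,w_i]$. So for a bit that is not small,

$$w_i(1-\mu_i^2)\ge(2-1/n)\min(t_i,\varepsilon).$$

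Summing over these bits and taking expectations gives

$$n\rho\ge(2-1/n)\big(\mathbb E\min(\tau,\varepsilon)-j\rho\big).$$

With (13) and $j=o(n)$, this proves the lower bound.

**Construction.** Index the bits by $i=0,\dots,n-1$. For $A\in(0,1)$, to be chosen below, put

$$s=\frac{2A}{2^n-1},\qquad W_i=2^{i-1}s,\qquad b=0.$$

The codewords form a grid of spacing $s$ in $Z=[-A,A]$. For $|y|>A$, set every $\mu_i=\operatorname{sign}y$. Inside $Z$ we will have $r=0$. Then (2) holds, $\mathbb Er=0$, and $\mathbb E[r\mu_i]=\rho=(1-A)^2/2$. It remains to arrange that $v_iW_i=\rho$ for every $i$.

Consider the half-cell $\{Wx+t:0\le t\le s/2\}$ of a code $x\ne(1,\dots,1)$. A point in it can be *served* by any bit $i$ with $x_i=-1$: set $\mu_i=-1+t/W_i$ and keep the other coordinates equal to those of $x$. Then $r=0$ and $W_i(1-\mu_i^2)=2t-t^2/W_i$. Serving the whole half-cell by bit $i$ would contribute

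$$\frac12\int_0^{s/2}\Big(2t-\frac{t^2}{W_i}\Big)dt=\frac{s^2}8\,\eta_i,\qquad \eta_i=1-\frac{2^{-i}}3\in[\tfrac23,1],$$

to $v_iW_i$. The remaining half-cells of $Z$ are mirror images of these, and there we set $\mu(-y)=-\mu(y)$.

Let $Q=\sum_i1/\eta_i\ge n$ and $\pi_i=1/(\eta_iQ)$. We seek fractions $\alpha_{x,i}\ge0$, nonzero only when $x_i=-1$, such that

$$\sum_i\alpha_{x,i}=1,\qquad\sum_x\alpha_{x,i}=(2^n-1)\pi_i .$$

By the supply–demand theorem [14], they exist if, for every set $J$ of bits, the total supply that can go only to $J$ is at most the demand of $J$. For $|J|=k$ the condition is

$$2^k-1\le(2^n-1)\sum_{i\in J}\pi_i .$$

This is clear for $k=0$ and $k=n$. Otherwise put $l=n-k$. Then $\sum_{i\in J}\pi_i\ge\big(1+\frac{3l}{2k}\big)^{-1}$, while

$$\frac{2^n-1}{2^k-1}=1+\frac{2^k}{2^k-1}(2^l-1)\ge1+\frac{2l}k .$$

So the fractions exist.

Given finitely many finite nonatomic measures on a set, one can partition it so that each part receives a prescribed fraction of all the measures at once [15]. Apply this to $t\,dt$ and $t^2dt$ on the half-cell of $x$, with the fractions $\alpha_{x,i}$, and let bit $i$ serve part $i$. Including the mirror images,

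$$v_iW_i=\frac{s^2}4\,\eta_i\,(2^n-1)\pi_i=\frac{A^2}{(2^n-1)Q}\qquad\text{for every }i.$$

By continuity, some $A\in(0,1)$ makes this equal to $(1-A)^2/2$. The resulting point is ST-stationary, and

$$D=A\rho+\frac{(1-A)^3}3\le\rho\le\frac1{n(2^n-1)}.$$

In dimension $d$, use this construction with $R$ bits in each coordinate. The terms of (3) that couple different coordinates vanish, because the coordinates are independent and $\mathbb Er=0$. ∎

### D.2 Proof of Proposition 6

By (3), $\mathbb E\langle y-\hat y,\hat y\rangle=0$. Hence $D\le d$ and

$$D=\mathbb E\langle y,r\rangle. \tag{14}$$

The map $r=y-\Pi_Z(y)$ is 1-Lipschitz and is the gradient of the convex function $\frac12\operatorname{dist}(y,Z)^2$.

**(a)** Gaussian integration by parts in (14) gives $D=\mathbb E\operatorname{div}r$. The Jacobian of $r$ is positive semidefinite almost everywhere. Outside $Z$ it has the eigenvalue $1$, since $r(y+tr(y))=(1+t)r(y)$ for $t\ge0$. Thus $p=\mathbb P(y\notin Z)\le D$.

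Jensen's inequality and $\mathbb Ee^{\|y\|^2/4}=2^{d/2}$ give

$$\mathbb E[\|y\|^2\mid y\notin Z]\le4\ln(2^{d/2}/p)\le4(d+\ln(1/p)).$$

The function $p(d+\ln(1/p))$ increases on $(0,e^{d-1}]$, and this interval contains $D$. Applying Cauchy–Schwarz to (14) therefore gives

$$D^2\le\mathbb E\|r\|^2\cdot4D\,(d+\ln(1/D)).$$

All codewords lie in $Z$, so any encoder has distortion at least $\mathbb E\operatorname{dist}(y,Z)^2=\mathbb E\|r\|^2$. The asymptotic statement follows from Proposition 1 and (4).

**(b)** Fix $i$ and write $w=\|W_i\|$, $u=W_i/w$ and $y=y_\perp+su$, where $s$ is standard normal and independent of $y_\perp$.

Minimize $\|y-b-W\mu\|^2$ over the other coordinates of $\mu$ in the cube. Since $W$ has full column rank, the result is a strictly convex coercive function of $s-w\mu_i$. Its minimizer $s_0$ depends only on $y_\perp$. Hence

$$\mu_i=\operatorname{clip}(t/w,-1,1),\qquad t=s-s_0(y_\perp).$$

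Let $p=\mathbb P(|t|<w)=\mathbb P(|\mu_i|<1)$, which is less than $1$. Integration by parts in $s$ gives $w\,\mathbb E[s\mu_i]=p$. By (14), $d-D=\sum_i\mathbb E[\langle W_i,y\rangle\mu_i]$, which proves the identity.

To bound $p$, put $\zeta=\langle u,r\rangle$. It is 1-Lipschitz in $s$ and vanishes where $|t|<w$. Therefore

$$\mathbb E[s\zeta]=\mathbb E[\partial_s\zeta]\le1-p.$$

Conditions (2) and (3) give $\mathbb E|\zeta|=wv_i$, so $\mathbb E\zeta^2\ge(wv_i)^2/(1-p)$ by Cauchy–Schwarz. Since $s=\zeta+\langle u,b+W\mu\rangle$, condition (3) also gives

$$\mathbb E[s\zeta]=\mathbb E\zeta^2+\sum_jv_j\langle u,W_j\rangle^2 .$$

Together these yield

$$1-p\ge\frac{(wv_i)^2}{1-p}+w^2v_i. \tag{15}$$

The variable $\xi=w-|t|$ has density at most $\sqrt{2/\pi}$ and gives mass $p$ to $(0,w]$. So $\alpha=p\sqrt{\pi/2}$ is at most $w$. Moreover,

$$wv_i=\mathbb E\big[\xi(2-\xi/w)\mathbf 1_{\xi>0}\big],$$

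and the integrand increases on $(0,w]$. The expectation is therefore smallest when the mass is packed into $(0,\alpha]$, so

$$wv_i\ge\sqrt{2/\pi}\int_0^\alpha\xi(2-\xi/\alpha)\,d\xi=\tfrac23p\alpha .$$

Substituting this and $w\ge\alpha$ in (15) gives

$$1-p\ge\frac{2\pi p^4}{9(1-p)}+\frac\pi3p^3 .$$

The left side decreases in $p$ and the right side increases. At $p=0.59$ the left side is $0.41$ and the right side exceeds $0.42$. Hence $p<0.59$. ∎
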